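\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\xls}{x_{\rm LS}}
\DeclareMathOperator{\diag}{diag}

\title{A Sharp Threshold for Using Multiplicatively Noisy Matrices\\ to Speed Up Linear Solvers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a consistent linear system $Ax=b$, where $A$ has full column rank and condition number $\kappa$, and is accessed through products with $A$ and $A^\top$. In the worst case, solving it takes on the order of $\kappa$ products. Suppose that we also know a noisy copy $\tilde A=(I+E)A(I+F)$ with $\|E\|,\|F\|\le\eta$. We prove that the copy saves a power of $\kappa$, uniformly in the dimension, if and only if $\eta<1$. For every fixed $\eta<1$, we give a deterministic iteration that, in exact arithmetic, converges at a rate depending only on $\eta$ and uses $O(\kappa^{1-c})$ products per step. Here $c=c(\eta)$ is positive but very small, and no assumption is made on the distribution of the singular values. Likewise, knowing a positive definite matrix up to a rotation by angles bounded away from $90^\circ$ breaks the $\sqrt\kappa$ barrier of conjugate gradients. Our lower bounds cover all randomized algorithms that use such products. They show that the best exponent of $\kappa$ is positive for every $\eta>0$ and tends to $1$ as $\eta\to1$, and that a copy with additive noise of a fixed relative size never lowers it.
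\end{abstract}

\section{Introduction}

Large linear systems often come with two descriptions of their coefficient matrix. One is accurate, but can only be applied to vectors, and at a high price. The other is explicit but noisy, such as a simplified model, an outdated factorization, or a factorization stored in low precision. The noise is frequently multiplicative. For example, errors in the singular vectors of a matrix act in this way, and so do the backward errors of accurate algorithms for Cauchy and Vandermonde matrices \cite{DGESVD,CDM}.

Let $A\in\R^{m\times n}$ have full column rank, and let
\begin{equation}\label{eq:exact}
Ax=b
\end{equation}
be consistent, with solution $\xls$. Bergou, Boucherouite, Dutta, Li, and Ma \cite{BBDLM} studied the randomized Kaczmarz algorithm (RK) on the \emph{doubly-noisy} system $\tilde Ax\approx\tilde b=b+\epsilon$. The noise in the matrix is either \emph{additive}, $\tilde A=A+E$, or \emph{multiplicative},
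\begin{equation}\label{eq:mult}
\tilde A=(I+E)A(I+F),\qquad I+E\text{ and }I+F\text{ nonsingular}.
\end{equation}
They showed that RK approaches $\xls$ up to a convergence horizon determined by the noise. They also proposed \cite[Section 3.1]{BBDLM} to gain speed by working with a noisy system and then returning to the exact one. In their example, the noise is designed from the singular vectors of $A$.

In this paper, we ask when a noisy matrix that we did \emph{not} design can speed up the solution of \eqref{eq:exact}. We say that the noise in \eqref{eq:mult} has \emph{level} $\eta$ if $\|E\|,\|F\|\le\eta$. An algorithm receives $\tilde A$ and $b$, computes freely in exact arithmetic, and pays for each product of $A$ or $A^\top$ with a vector. Let $q(\eta,\kappa)$ be the least number of products with which a randomized algorithm can achieve
\begin{equation}\label{eq:goal}
\|\hat x-\xls\|\le\tfrac12\|\xls\|\quad\text{with probability at least }\tfrac12
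\end{equation}
on every instance, of any size, with noise level $\eta$ and $\kappa(A)\le\kappa$. Set
\[
\alpha(\eta)=\limsup_{\kappa\to\infty}\frac{\log q(\eta,\kappa)}{\log\kappa}.
\]
Conjugate gradients applied to $AA^\top y=b$ ignores $\tilde A$ and gives $q(\eta,\kappa)=O(\kappa)$. Thus, the noisy matrix saves a power of $\kappa$ exactly when $\alpha(\eta)<1$.

\subsection{Contributions and organization}
Section~\ref{sec:lit} reviews earlier work. Section~\ref{sec:pert} identifies what perturbation theory can extract from $\tilde A$. Section~\ref{sec:main} constructs and analyzes our iteration, and Section~\ref{sec:lower} proves the lower bounds. Our contributions, summarized in Table~\ref{tab}, are the following.
\begin{itemize}
\item We prove that $\alpha(\eta)<1$ for \emph{every} $\eta<1$; see Corollary~\ref{cor:mult}. If $b$ is also noisy, the horizon of our iteration does not involve $E$ or $F$.
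\item This follows from a result for positive definite systems, Theorem~\ref{thm:main}. It only needs known nested subspaces whose angles to the spectral subspaces stay away from $90^\circ$, in the sense of Definition~\ref{def:flag}. Any such information lowers the exponent $1/2$ of conjugate gradients.
\item The threshold is sharp: $\alpha(\eta)\to1$ as $\eta\to1$, and $q(\eta,\kappa)=\Theta(\kappa)$ for $\eta\ge1$. Also, $\alpha(\eta)>0$ for all $\eta>0$, although $\alpha(\eta)\to0$ as $\eta\to0$; see Theorem~\ref{thm:lower} and Proposition~\ref{prop:small}.
\item Additive noise has no such threshold. At any fixed relative size, the noisy copy saves at most a constant factor in the worst case; see Proposition~\ref{prop:add}.
\end{itemize}
These are complexity results. We do not determine $\alpha(\eta)$ for $0<\eta<1$. The gain proved in Theorem~\ref{thm:main} is too small to observe numerically, and we report no experiments. The lower bounds concern products, and do not apply to methods that read individual rows of $A$.

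\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
Noise in the known copy & Products needed for \eqref{eq:goal} & Reference\\
\midrule
Multiplicative, fixed $\eta<1$ & $O(\kappa^{1-c(\eta)})$, $c(\eta)>0$ & Corollary~\ref{cor:mult}\\
Multiplicative, fixed $0<\eta\le1$ & $\Omega(\kappa^{1/(2\log_2(3/\eta))})$ & Theorem~\ref{thm:lower} (I)\\
Multiplicative, fixed $\eta<1$ near $1$ & $\Omega(\kappa^{1-O(1/\log\frac1{1-\eta})})$ & Theorem~\ref{thm:lower} (II)\\
Multiplicative, $\eta\ge1$ & $\Theta(\kappa)$ & Theorem~\ref{thm:lower} (III)\\
Additive, $\|E\|\le\eta\|A\|$, fixed $0<\eta\le1$ & $\Theta(\kappa)$ & Proposition~\ref{prop:add}\\
\bottomrule
\end{tabular}
\caption{Worst-case cost over all dimensions, as $\kappa\to\infty$. Constants may depend on $\eta$.}\label{tab}
\end{table}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The condition number is $\kappa(A)=\sigma_{\max}(A)/\sigma_{\min}(A)$, and $A^\dagger$ is the pseudoinverse. For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite. The standard basis vectors are $e_i$, and $\mathbf 1$ is the vector of ones.

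\subsection{Brief literature review}\label{sec:lit}
RK was analyzed by Strohmer and Vershynin \cite{SV}, and with a noisy right-hand side by Needell \cite{Needell}. The doubly-noisy analysis of \cite{BBDLM} has been extended to arbitrary starting points and to other Kaczmarz-type methods \cite{BBDLM2,GW}. These analyses use only the noisy data, so their horizons contain the matrix noise. Multiplicative perturbation theory bounds the change in singular subspaces \cite{EI,Li} and in least squares solutions \cite{CDM}. When exact residuals are available, the standard use of $\tilde A$ is as a preconditioner, as in iterative refinement \cite{CH}.

Without side information, Derezi\'nski, Epperly, and Meyer \cite{DEM} proved that reducing the residual by a factor $\tau$ takes $\Omega(\kappa\log(1/\tau))$ products, and $\Omega(\sqrt\kappa\log(1/\tau))$ for positive definite systems, even with randomization. Injecting oblivious additive noise does not remove the worst-case need for $\Omega(n)$ products \cite{DMMM}. Faster solvers are known when the spectrum has few clusters or outliers \cite{AL,BSLS,DNRY}. We assume no such structure, and we know of no earlier result that lowers the exponent using angle information as weak as ours.

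Several of our tools have precedents. Polynomial iterations are nested recursively in algebraic multilevel methods \cite{AV}, in Laplacian solvers \cite{ST}, and in \cite{BSLS}. Step 3 of our main proof adapts the halving argument of Gurari\u\i{} and Gurari\u\i{} \cite{GG} and James \cite{James} for bases of uniformly convex spaces. A similar weak orthogonality appears in Feischl's work on adaptive finite elements \cite{Feischl}. Our lower bounds use chains in the tradition of \cite{NY}, with a version of the random rotation argument of Chewi et al.\ \cite{Chewi}.

\section{Perturbation Analysis}\label{sec:pert}
The obvious approach is to build a preconditioner from $\tilde A$. In the worst case, this changes the condition number only by a constant factor.

\begin{proposition}\label{prop:noprec}
Let $\eta>0$, $\kappa\ge1$, and $\tilde A=\diag(1,1/\kappa)$. For any nonsingular $M_1,M_2\in\R^{2\times2}$, some $A$ satisfying \eqref{eq:mult} with level $\eta$ has $\kappa(M_1AM_2)\ge\eta^2\kappa$.
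\end{proposition}
\begin{proof}
For independent uniform signs $s,t$, take $A=(I+s\eta e_2e_1^\top)\tilde A(I+t\eta e_1e_2^\top)$. The noise has level $\eta$, and $\det A=1/\kappa$. By the arithmetic--geometric mean and Hadamard inequalities,
\[
\mathbb E\|M_1AM_2\|_F^2\ge\eta^2\big(\|M_1e_2\|^2\|M_2^\top e_1\|^2+\|M_1e_1\|^2\|M_2^\top e_2\|^2\big)\ge2\eta^2|\det M_1\det M_2|.
\]
Every nonsingular $2\times2$ matrix $X$ has $\kappa(X)\ge\|X\|_F^2/(2|\det X|)$, and the claim follows.
\end{proof}

What survives the noise is information about angles. We record it in a form that needs no spectral gaps.

\begin{definition}\label{def:flag}
Let $H$ be positive definite. A nondecreasing family of orthogonal projections $(\Pi_\mu)_{\mu>0}$ is an \emph{$(\eta,K)$-flag} for $H$ if, for all $\mu>0$ and all $v$,
\begin{align}
\|(I-\Pi_\mu)v\|&\le\eta\|v\|+K\mu^{-1/2}\|H^{1/2}v\|,\label{eq:F1}\\
\|\Pi_\mu v\|&\le\eta\|v\|+K\mu^{1/2}\|H^{-1/2}v\|.\label{eq:F2}
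\end{align}
\end{definition}
Thus, $\Pi_\mu$ is a rough guess at the projection onto the eigenvalues of $H$ below $\mu$. When $\eta$ is near $1$, the guess may misplace almost all of an eigenvector. The next lemma is a variant of the relative $\sin\theta$ theorems of \cite{EI,Li}.

\begin{lemma}\label{lem:flag}
Assume \eqref{eq:mult} with level $\eta<1$. Let $\Pi_\mu$ be the spectral projection of $\tilde H=\tilde A^\top\tilde A$ for the interval $[0,\mu]$. Then $(\Pi_\mu)$ is an $(\eta,(1-\eta)^{-1})$-flag for $H=A^\top A$.
\end{lemma}
\begin{proof}
Let $u=(I+F)^{-1}v$. Since $\|v-u\|\le\eta\|u\|$,
\[
\|v-(1-\eta^2)u\|^2=\eta^2\|v\|^2+(1-\eta^2)\big(\|v-u\|^2-\eta^2\|u\|^2\big)\le\eta^2\|v\|^2.
\]
Also, $\|(I-\Pi_\mu)u\|\le\mu^{-1/2}\|\tilde Au\|\le(1+\eta)\mu^{-1/2}\|Av\|$. Together, these give \eqref{eq:F1}.

Next, $\tilde H\succeq(1-\eta)^2(I+F)^\top H(I+F)$. Inverting this inequality gives
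\[
\|\Pi_\mu(I+F)^\top v\|\le\mu^{1/2}\|\tilde H^{-1/2}(I+F)^\top v\|\le(1-\eta)^{-1}\mu^{1/2}\|H^{-1/2}v\|.
\]
As $\|F^\top v\|\le\eta\|v\|$, we obtain \eqref{eq:F2}.
\end{proof}

\section{Main Results}\label{sec:main}
Section~\ref{sec:pert} leaves us with no useful preconditioner, and with subspaces that may be almost perpendicular to the right ones. \emph{Can such weak information change the exponent?} Theorem~\ref{thm:main} shows that it can.

A Chebyshev polynomial of degree $N$ magnifies small eigenvalues by $N^2$, and composing such polynomials reproduces the exponent $1/2$. We will gain a further factor $1+\gamma$ at each composition by lengthening the step. A longer step is unsafe in one band of the spectrum, so we shorten it on a subspace, found with the flag, that detects this band. The subspaces used at different stages are nearly independent. Hence, every direction gains at every stage, but pays at only a small fraction of them.

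Since $\gamma$ is small, we cannot afford to lose a fixed factor per stage. We need a polynomial that is almost as steep as Chebyshev's, but approaches its maximum only in one band.

\begin{lemma}\label{lem:poly}
Let $r\ge2$ be an integer, let $d\ge2$ be even, and let $N=rd$. For $t=\sin^2\theta$ with $0\le\theta\le\pi/2$, set
\[
\phi(t)=\frac1d\sum_{k=N-d+1}^N\sin^2(k\theta),\qquad \nu=\frac1d\sum_{k=N-d+1}^Nk^2\in[(N-d)^2,N^2].
\]
Then $\phi$ is a polynomial of degree $N$ with $\phi(0)=0$. For $0<t\le1$, we have $0<\phi(t)\le1$ and
\begin{equation}\label{eq:poly}
\frac1{\nu t}\le\frac1{\phi(t)}\le\frac1{\nu t}+17r^2.
\end{equation}
Moreover, $\phi(t)\le3/4$ unless $t$ lies in the band $[3/(4\nu),\,4/d^2]$.
\end{lemma}
\begin{proof}
The function $\sin^2(k\theta)=(1-\cos2k\theta)/2$ is a polynomial of degree $k$ in $t$, and it is at most $\min\{1,k^2t\}$. Hence, $\phi(t)\le\min\{1,\nu t\}$. Summing the cosines gives
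\[
\Big|\phi(t)-\frac12\Big|\le\frac{|\sin d\theta|}{2d\sin\theta}.
\]
If $t\ge4/d^2$, then $1/4\le\phi(t)\le3/4$. This proves the last claim, and \eqref{eq:poly} in this range.

If $t<4/d^2$ and $\theta\ge1/N$, then $\theta<\pi/d$. Since $d$ is even, $|\sin d\theta|\le d\sin\theta\cos(d\theta/2)$. Therefore,
\[
\phi(t)\ge\sin^2(d\theta/4)\ge\sin^2(1/(4r))\ge1/(17r^2).
\]
Finally, if $\theta<1/N$, then $\sin^2x\ge x^2(1-x^2/3)$ gives $\phi(t)\ge\nu\theta^2(1-N^2\theta^2/3)$. Thus, $1/\phi(t)\le(1+N^2\theta^2/2)/(\nu\theta^2)\le1/(\nu t)+2$.
\end{proof}

\begin{theorem}\label{thm:main}
For every $0\le\eta<1$ and $K\ge1$, there are constants $a<1/2$, $\rho<1$, and $C$ with the following property. Suppose that $\kappa^{-1}I\preceq H\preceq I$, and that $\kappa$ and an $(\eta,K)$-flag for $H$ are known. Then there is a matrix $Z$ such that $ZH$ is symmetric,
\[
0\preceq I-ZH\preceq\rho I,
\]
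and one step of the iteration
\begin{equation}\label{eq:iter}
x_{k+1}=x_k+Z(g-Hx_k)
\end{equation}
can be computed deterministically with at most $C\kappa^a$ products with $H$. In particular, $\|x_k-H^{-1}g\|\le\rho^k\|x_0-H^{-1}g\|$.
\end{theorem}

\begin{proof}
\emph{Constants.} All of the following depend only on $\eta$ and $K$. Put
\[
\delta=\frac{1-\eta}8,\qquad\Lambda=\frac2{\delta^2},\qquad\beta=\Big(\frac\delta{2K}\Big)^2.
\]
Let $s$ be the least integer with $((3+\eta)/4)^s\le1/(4\Lambda)$, and put
\[
J=2^s,\qquad\gamma=\frac1{2J},\qquad r=20J,\qquad M=34r^2,\qquad C_1=2\sqrt M+\frac K{\sqrt\beta}.
\]
Since $J\ge4\Lambda$, we have $\gamma\le\delta^2/16$. Choose an even $d\ge32$ with
\begin{equation}\label{eq:d}
C_1\sqrt{J/d}\le(1-\eta)/2.
\end{equation}
Take $N,\phi,\nu$ from Lemma~\ref{lem:poly}, and let $\psi(t)=\phi(t)/t$ and $\omega=(1+\gamma)\nu$. Since $\gamma=10/r$, we have $\gamma(r-1)^2>4r$. This gives the strict inequality on which the theorem rests:
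\begin{equation}\label{eq:gain}
\omega\ge(1+\gamma)(r-1)^2d^2>(r+1)^2d^2=(N+d)^2.
\end{equation}

\emph{Construction.} Let $\lambda_j=\omega^{-j}$, $\mu_j=\beta\lambda_j/N^2$, and $Q_j=I-\Pi_{\mu_j}$. Starting from $Z_0=P_0=I$, define
\begin{equation}\label{eq:rec}
\begin{aligned}
S_j&=Z_jH,& G_j&=Q_j\big(I-\tfrac12Q_jS_jQ_j\big)^dQ_j,\\
Z_{j+1}&=(1+\gamma)\,\psi(S_jP_j)Z_j,\qquad& P_{j+1}&=\frac{P_j+\gamma(I-\Lambda G_j)}{1+\gamma}.
\end{aligned}
\end{equation}
Here, $P_j$ is the step and $G_j$ marks the directions in which it is shortened. We prove by induction that $S_j$ and $P_j$ are symmetric positive definite and satisfy
\begin{gather}
\lambda_jH^{-1}\preceq S_j^{-1}\preceq\lambda_jH^{-1}+MI,\label{eq:I1}\\
P_j\preceq S_j^{-1},\label{eq:I2}\\
\tfrac12I\preceq P_j\preceq I.\label{eq:I3}
\end{gather}
These hold for $j=0$. Assume them for all indices up to $j$. Then $S_i\preceq2I$, and so $0\preceq G_i\preceq I$, for $i\le j$. In Steps 1 and 2, we omit the index $j$ from $S,P,Q,G$.

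\emph{Step 1: proof of \eqref{eq:I1}.} By \eqref{eq:I2}, the spectrum of $T=P^{1/2}SP^{1/2}$ lies in $(0,1]$. Hence,
\[
\hat S:=\frac{S_{j+1}}{1+\gamma}=\psi(SP)S=P^{-1/2}\phi(T)P^{-1/2}
\]
is symmetric positive definite. By \eqref{eq:poly} and $P\preceq I$,
\[
\nu^{-1}S^{-1}\preceq\hat S^{-1}\preceq\nu^{-1}S^{-1}+17r^2I.
\]
Since $M/\nu+17r^2\le M$, this gives \eqref{eq:I1} for $j+1$.

\emph{Step 2: proof of \eqref{eq:I2}.} We must show that
\begin{equation}\label{eq:slack}
\gamma(I-\Lambda G)\preceq\Sigma:=\hat S^{-1}-P=P^{1/2}\big(\phi(T)^{-1}-I\big)P^{1/2}.
\end{equation}
Call $v$ a \emph{band vector} if $y=P^{1/2}v$ lies in the spectral subspace of $T$ for $[3/(4\nu),4/d^2]$. We claim that
\begin{equation}\label{eq:detect}
\|Gv\|\ge\delta\|v\|\quad\text{for every band vector }v.
\end{equation}
For such a vector, $\|y\|\le\|v\|$, so
\begin{equation}\label{eq:band}
\|S^{-1/2}v\|^2=y^\top T^{-1}y\le\tfrac43N^2\|v\|^2,\qquad
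\|S^{1/2}Pv\|^2=y^\top Ty\le\tfrac4{d^2}\|v\|^2.
\end{equation}
Let $h(t)=(1-(1-t/2)^d)/t$, and put $z=h(QSQ)Qv$ and $u=v-Sz$. Then $Qz=z$, and
\[
Qu=Qv-QSQ\,h(QSQ)Qv=Gv.
\]
On $[0,2]$ we have $0\le th(t)\le1$ and $h(t)\le d/2$. Thus, $\|S^{1/2}z\|^2\le\frac d2\|v\|^2$. With \eqref{eq:band} and $d\ge32$, this yields
\[
(Pv)^\top u\ge v^\top Pv-\|S^{1/2}Pv\|\,\|S^{1/2}z\|\ge\big(\tfrac12-\sqrt{2/d}\big)\|v\|^2\ge\tfrac14\|v\|^2.
\]
Hence, $\|u\|\ge\|v\|/4$. Moreover, by \eqref{eq:I1} and \eqref{eq:band},
\[
\lambda_j^{1/2}\|H^{-1/2}u\|\le\|S^{-1/2}u\|\le\|S^{-1/2}v\|+\|S^{1/2}z\|\le2N\|v\|.
\]
Now \eqref{eq:F2} gives $\|\Pi_{\mu_j}u\|\le\eta\|u\|+2K\sqrt\beta\,\|v\|=\eta\|u\|+\delta\|v\|$. Therefore,
\[
\|Gv\|=\|Qu\|\ge(1-\eta)\|u\|-\delta\|v\|\ge\delta\|v\|,
\]
which is \eqref{eq:detect}.

Write an arbitrary vector as $v=v'+v''$, where $v'$ is a band vector and $P^{1/2}v''$ lies in the complementary spectral subspace of $T$. We have $1/\phi-1\ge0$ on $(0,1]$, and $1/\phi-1\ge1/3$ outside the band. Hence, $v^\top\Sigma v\ge\frac13\|P^{1/2}v''\|^2\ge\frac16\|v''\|^2$. By \eqref{eq:detect},
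\[
\delta\|v\|\le\|Gv'\|+\delta\|v''\|\le\|Gv\|+(1+\delta)\|v''\|.
\]
Squaring, and using $G^2\preceq G$ and $\delta\le1/8$, gives $\delta^2I\preceq2G+16\Sigma$. As $\gamma\le\delta^2/16$, we obtain \eqref{eq:slack}.

\emph{Step 3: proof of \eqref{eq:I3}.} We first show that
\begin{equation}\label{eq:bessel}
\Big\|\sum_{i\in\mathcal I}G_i\Big\|\le\frac J{4\Lambda}\quad\text{for every interval }\mathcal I\subseteq\{0,\dots,j\}\text{ with }|\mathcal I|\le J.
\end{equation}
For $1\le k\le j$, define the norm $|v|_k^2=v^\top(\lambda_kH^{-1}+MI)^{-1}v$. Given $v$, let $y=(\lambda_kH^{-1}+MI)^{-1}v$, $v'=\lambda_kH^{-1}y$, and $v''=My$. Then
\[
v=v'+v'',\qquad |v|_k^2=\lambda_k^{-1}\|H^{1/2}v'\|^2+M^{-1}\|v''\|^2.
\]
Apply \eqref{eq:F1} to $v'$, and note that $\lambda_k/\mu_{k-1}=N^2/(\beta\omega)\le1/\beta$. This gives
\begin{equation}\label{eq:soft}
\|Q_{k-1}v\|\le\eta\|v\|+2\|v''\|+K\mu_{k-1}^{-1/2}\|H^{1/2}v'\|\le\eta\|v\|+C_1|v|_k.
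\end{equation}
For $k\le i\le j$, \eqref{eq:I1} implies $|v|_k^2\le v^\top S_iv$. Consequently, for every $y$,
\begin{equation}\label{eq:low}
|G_i^{1/2}y|_k^2\le\max_{0\le t\le2}t(1-t/2)^d\,\|y\|^2\le\|y\|^2/d.
\end{equation}

Let $W_{\mathcal I}$ be the block row $[G_i^{1/2}]_{i\in\mathcal I}$, so that $\|W_{\mathcal I}\|^2$ is the left side of \eqref{eq:bessel}. We show by induction on $\ell\le s$ that
\[
\|W_{\mathcal I}\|^2\le b_\ell:=\Big(\frac{3+\eta}2\Big)^\ell\quad\text{whenever }|\mathcal I|\le2^\ell.
\]
This is clear if $|\mathcal I|=1$. Otherwise, split $\mathcal I$ into an earlier interval $\mathcal I_1$ and a later interval $\mathcal I_2$, both nonempty and of length at most $2^{\ell-1}$. Let $k=\min\mathcal I_2$. The projections are nested, so $Q_{k-1}W_{\mathcal I_1}=W_{\mathcal I_1}$. By \eqref{eq:low} and Cauchy--Schwarz, $|W_{\mathcal I_2}y|_k\le\sqrt{J/d}\,\|y\|$. Then \eqref{eq:soft} and \eqref{eq:d} give
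\[
\|Q_{k-1}W_{\mathcal I_2}\|\le\eta\sqrt{b_{\ell-1}}+\frac{1-\eta}2\le\frac{1+\eta}2\sqrt{b_{\ell-1}}.
\]
Thus, $\|W_{\mathcal I}\|^2\le b_{\ell-1}+\|W_{\mathcal I_1}^\top W_{\mathcal I_2}\|\le(1+\frac{1+\eta}2)b_{\ell-1}=b_\ell$. Since $b_s\le J/(4\Lambda)$, this proves \eqref{eq:bessel}.

Unrolling \eqref{eq:rec} gives
\[
I-P_{j+1}=\gamma\Lambda\sum_{i=0}^j(1+\gamma)^{i-j-1}G_i\succeq0.
\]
Group the indices into intervals of length $J$, counting down from $j$. By \eqref{eq:bessel} and $(1+\gamma)^J\ge1+\gamma J$,
\[
\|I-P_{j+1}\|\le\frac{\gamma J}4\sum_{k\ge0}(1+\gamma J)^{-k}=\frac{1+\gamma J}4\le\frac12.
\]
This completes the induction.

\emph{Step 4: cost and convergence.} Let $c_j$ and $p_j$ count the products with $H$ used to apply $S_j$ and $P_j$ to a vector through \eqref{eq:rec}. Then $c_0=1$, $p_0=0$, and
\[
c_{j+1}\le N(c_j+p_j),\qquad p_{j+1}\le p_j+dc_j.
\]
Hence, $c_j+p_j\le(N+d)^j$. Put $a=\log(N+d)/\log\omega$, which is less than $1/2$ by \eqref{eq:gain}. Take the least $j$ with $\lambda_j\le1/\kappa$, and let $Z=Z_j/2$. One step of \eqref{eq:iter} costs $c_j\le\omega^{aj}\le(\omega\kappa)^a$ products. By \eqref{eq:I1}--\eqref{eq:I3}, $(M+1)^{-1}I\preceq S_j\preceq2I$. The theorem follows with $\rho=1-1/(2M+2)$.
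\end{proof}

\begin{remark}
The recursion stores $O(\log\kappa)$ vectors. The number of projections and vector operations it performs is proportional to the number of products. The saving therefore also holds for the total arithmetic whenever a projection costs no more than a product, as with dense matrices when an SVD of $\tilde A$ is given. We have not optimized the constants. Our choices give $1/2-a$ of order $\gamma/\log N$, which is below $10^{-8}$.
\end{remark}

\paragraph{Multiplicative noise.} We now return to the doubly-noisy data.

\begin{corollary}\label{cor:mult}
For every $0<\eta<1$, there are $c>0$, $\rho<1$, and $C$ such that the following holds. Let \eqref{eq:exact} be consistent, with $A$ of full column rank. Suppose that we know $\tilde b=b+\epsilon$ and a matrix $\tilde A$ satisfying \eqref{eq:mult} with level $\eta$. Then a deterministic iteration, using at most $C\kappa(A)^{1-c}$ products with $A$ and $A^\top$ per step, satisfies
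\[
\|x_k-\xls\|\le\rho^k\|x_0-\xls\|+\frac{\|\epsilon\|}{\sigma_{\min}(A)}
\]
for every $x_0$. In particular, $\alpha(\eta)<1$.
\end{corollary}
\begin{proof}
The singular values of $A$ lie in the known interval $[\sigma_{\min}(\tilde A)/(1+\eta)^2,\ \sigma_{\max}(\tilde A)/(1-\eta)^2]$. The ratio of its endpoints is at most $(\frac{1+\eta}{1-\eta})^4\kappa(A)$. Scale all the data so that the right endpoint is $1$. By Lemma~\ref{lem:flag}, Theorem~\ref{thm:main} applies to $H=A^\top A$ and $g=A^\top\tilde b$, and gives the stated cost with $c=1-2a$. Finally,
\[
x_k-\xls=(I-ZH)^k(x_0-\xls)+\big(I-(I-ZH)^k\big)A^\dagger\epsilon,
\]
and $0\preceq I-ZH\preceq\rho I$.
\end{proof}

\begin{remark}
For RK on $\tilde Ax\approx\tilde b$, the unsquared horizon in \cite{BBDLM} is $\|(\tilde A-A)\xls-\epsilon\|/\sigma_{\min}(\tilde A)$. In Corollary~\ref{cor:mult}, the exact products remove the matrix noise from the horizon, while $\tilde A$ reduces the number of products required.
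\end{remark}

\begin{corollary}\label{cor:rot}
Fix $0\le\vartheta<\pi/2$. Let $H=U\tilde HU^\top$, where $\tilde H$ is a known positive definite matrix and $U$ is an unknown orthogonal matrix whose eigenvalues have arguments in $[-\vartheta,\vartheta]$. Then $Hx=g$ can be solved to relative error $\tau\le1/2$ with $C\kappa(H)^a\log(1/\tau)$ products with $H$, where $a<1/2$ and $C$ depend only on $\vartheta$.
\end{corollary}
\begin{proof}
Scale so that $\|\tilde H\|=1$. We have $\|(\cos\vartheta)U-I\|\le\sin\vartheta$. Apply Lemma~\ref{lem:flag} with $A=H^{1/2}$, $E=0$, and $I+F=(\cos\vartheta)U$. The flag consists of spectral projections of the known matrix $(\cos^2\vartheta)\tilde H$, so Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Small noise}
When $\eta$ is small, each stage can afford a loss, and ordinary recursive preconditioning gives a much better exponent.

\begin{proposition}\label{prop:small}
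As $\eta\to0$, we have $\alpha(\eta)=O\big(\log\log(1/\eta)/\log(1/\eta)\big)$.
\end{proposition}
\begin{proof}
Let $\eta\le1/2$ and $w=\eta^{-2}$, and scale as in Corollary~\ref{cor:mult}. Starting from $S_0=H=A^\top A$, we construct symmetric matrices $S_j=Z_jH$ with
\[
S_j\preceq2I,\qquad\lambda H^{-1}\preceq S_j^{-1}\preceq\lambda H^{-1}+2I,\qquad\text{where }\lambda=w^{-j}.
\]
These bounds give $\frac12Y\preceq S_j\preceq3Y$ for $Y=(\lambda H^{-1}+I)^{-1}$. We have
\[
v^\top Yv=\min_y\big\{\lambda^{-1}\|Ay\|^2+\|v-y\|^2\big\},
\]
and the minimizer satisfies $\|y\|\le\|v\|$. Define $\tilde Y$ in the same way from $\tilde A$. Multiplying either minimizer by $(I+F)^{\mp1}$ and inserting it in the other problem gives $\tilde Y\preceq4Y+8\eta^2I$ and $Y\preceq4\tilde Y+8\eta^2I$. Thus, the known matrix $I+w\tilde Y$ is spectrally equivalent to $I+wS_j$, with absolute constants.

Hence, $O(\log w)$ preconditioned Richardson steps apply a symmetric matrix $X$ with
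\[
\Big(1-\frac1{2+2w}\Big)(I+wS_j)^{-1}\preceq X\preceq(I+wS_j)^{-1}.
\]
It follows that $I\preceq X^{-1}-wS_j\preceq2I$. Set $Z_{j+1}=w(I-wS_jX)Z_j$. The Woodbury identity gives
\[
S_{j+1}^{-1}=(wS_j)^{-1}+(X^{-1}-wS_j)^{-1},
\]
so the bounds hold for $j+1$. Each stage multiplies the cost by $O(\log w)$. After $\log\kappa(A)/\log(1/\eta)+O(1)$ stages, we have $\frac13I\preceq S_j\preceq2I$, and a constant number of steps of \eqref{eq:iter} with $Z=Z_j/2$ achieves \eqref{eq:goal}.
\end{proof}

\section{Lower Bounds}\label{sec:lower}
Our hard instances are chains, along which each product advances one position. The noisy copy will be diagonal, so it offers no shortcut. We first show that a chain can be hidden from every algorithm.

\begin{lemma}\label{lem:hide}
Let $A_0\in\R^{N\times N}$ be nonsingular and tridiagonal, and let $D$ be diagonal. Suppose that $\xi=A_0^{-1}e_1$ satisfies $\sum_{i>q+1}\xi_i^2\ge\frac12\|\xi\|^2$. Let $p=8N(q+1)$, fix a unit vector $f\in\R^p$, and let $O=\diag(O_1,\dots,O_N)$ have independent Haar orthogonal blocks of order $p$. On the instance
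\[
A=O(A_0\otimes I_p)O^\top,\qquad\tilde A=D\otimes I_p,\qquad b=O(e_1\otimes f),
\]
any algorithm using $q$ products achieves $\|\hat x-\xls\|\le\frac12\|\xls\|$ with probability at most $1/4$.
\end{lemma}
\begin{proof}
Condition on the random choices of the algorithm. We sample $O$ as the algorithm runs. At each moment, $O_i$ has been fixed on a subspace $\mathcal U_i\subseteq\R^p$. Given the past, the $O_i$ are independent and uniform among their orthogonal extensions. Initially, $\mathcal U_1={\rm span}(f)$ and the other subspaces are zero.

Consider a query $v=(v_1,\dots,v_N)$. The matrix $O_i^\top$ maps the component of $v_i$ orthogonal to $O_i\mathcal U_i$ to a uniformly distributed direction in $\mathcal U_i^\perp$. Generate this direction by projecting a fresh standard Gaussian vector onto $\mathcal U_i^\perp$, and add $O_i^\top v_i$ to $\mathcal U_i$. Next, add $\sum_j(A_0)_{ij}O_j^\top v_j$ to $\mathcal U_i$ and sample its image under $O_i$. This determines $Av$. Products with $A^\top$ are treated in the same way, and the output $\hat x$ is treated as a last query that receives no answer.

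Let $\mathcal G$ be the span of all $N(q+1)$ Gaussian vectors. Since $A_0$ is tridiagonal, induction shows that $\mathcal U_i\subseteq\mathcal G$ for $i>k+1$ after $k$ products. Thus, $O_i^\top\hat x_i\in\mathcal G$ for $i>q+1$. The $i$th block of $\xls$ is $\xi_iO_if$, so
\[
\|\hat x-\xls\|^2\ge\tfrac12\|\xls\|^2\,{\rm dist}(f,\mathcal G)^2.
\]
The squared norm of the projection of $f$ onto $\mathcal G$ has mean $N(q+1)/p=1/8$. By Markov's inequality, it is at least $1/2$ with probability at most $1/4$.
\end{proof}

Since $O$ commutes with $D\otimes I_p$, the pair $(A,\tilde A)$ has the same noise level and condition numbers as $(A_0,D)$. It therefore suffices to construct $A_0$ and $D$. Below, $\Delta_N$ is the $N\times N$ matrix with $1$ on the diagonal and $-1$ on the subdiagonal. Its inverse is the lower triangular matrix of ones.

\subsection{Additive noise}
\begin{proposition}\label{prop:add}
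Let $0<\eta\le1$. An algorithm that achieves \eqref{eq:goal} whenever $\|\tilde A-A\|\le\eta\|A\|$ and $\kappa(A)\le\kappa$ uses at least $\eta\kappa/4-1$ products.
\end{proposition}
\begin{proof}
We may assume that $N=\lfloor\eta\kappa/2\rfloor\ge1$. Take $A_0=\diag(\frac\eta2\Delta_N,1)$ and $D=\diag(\frac\eta2I_N,1)$. Then $\|A_0\|=1$, $\|D-A_0\|\le\eta$, and $\kappa(A_0)\le2N/\eta\le\kappa$. As $\xi=\frac2\eta(\mathbf 1,0)$, Lemma~\ref{lem:hide} forces $q+1\ge(N+1)/2$.
\end{proof}

\subsection{Multiplicative noise}
\begin{theorem}\label{thm:lower}
The following hold for all $\kappa\ge1$.
\begin{enumerate}
\item[(I)] If $0<\eta\le1$, then $q(\eta,\kappa)\ge\frac14\kappa^{1/(2\log_2(3/\eta))}-1$.
\item[(II)] If $B\ge2$ is an integer and $\eta^2\ge1-1/(576B)$, then $q(\eta,\kappa)\ge\frac1{2B}\kappa^{\log B/\log(9B)}-1$.
\item[(III)] If $\eta\ge1$, then $q(\eta,\kappa)\ge\kappa/18-2$.
\end{enumerate}
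\end{theorem}
\begin{proof}
\emph{Construction of the noiseless system.} Fix integers $B\ge2$ and $L\ge1$, and $t>0$ with $Bt^2\le2/9$. Let $N=B^L-1$. For $1\le i\le N$, let $v(i)$ be the largest $k$ such that $B^k$ divides $i$. Set
\[
T=\diag(t^{v(i)}),\qquad A_0=T\Delta_NT.
\]
Then $\|A_0\|\le2$, and
\[
\|A_0^{-1}\|_F\le\sum_it^{-2v(i)}\le t^{-2L}\sum_{j\ge1}(Bt^2)^j\le\tfrac27t^{-2L}.
\]
Thus, $\kappa(A_0)\le t^{-2L}$. The vector $\xi=T^{-1}\mathbf 1$ is invariant under the reversal $i\mapsto B^L-i$. Hence, for any diagonal noisy copy, Lemma~\ref{lem:hide} forces
\begin{equation}\label{eq:chain}
q\ge B^L/2-1.
\end{equation}

\emph{Construction of the noisy matrix.} The indices split into \emph{runs}. A run $\mathcal R$ of order $k<L$ consists of $l+B^k,l+2B^k,\dots,l+(B-1)B^k$, where $l$ is a multiple of $B^{k+1}$. Its left and right neighbors are $l$ and $r=l+B^{k+1}$. Let $U_{\mathcal R}$ have columns $e_i$, $i\in\mathcal R$, and write $\Delta=\Delta_{B-1}$. Terms containing $e_0$ or $e_{B^L}$ are understood to be zero. We claim that
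\begin{equation}\label{eq:tele}
\Delta_N=\sum_{\mathcal R}(U_{\mathcal R}-e_r\mathbf 1^\top)\,\Delta\,(U_{\mathcal R}-e_l\mathbf 1^\top)^\top.
\end{equation}
Indeed, $\Delta\mathbf 1$ and $\Delta^\top\mathbf 1$ are the first and last basis vectors of $\R^{B-1}$. The term for $\mathcal R$ therefore has $1$ on the diagonal of $\mathcal R$, has $-1$ at the positions $(i+B^k,i)$ leading from $l$ to $r$, and has $+1$ at $(r,l)$. This last entry is canceled by a run of order $k+1$, or is absent if $k=L-1$. Only the diagonal and the subdiagonal remain.

Let $\Theta=\Delta^{1/2}$ be the lower triangular Toeplitz matrix given by the power series of $(1-z)^{1/2}$. Multiplying \eqref{eq:tele} by $T$ on both sides gives $A_0=XT^2Y$, where
\[
X=\sum_{\mathcal R}(U_{\mathcal R}-t^{v(r)-k}e_r\mathbf 1^\top)\,\Theta\,U_{\mathcal R}^\top,\qquad
Y=\sum_{\mathcal R}U_{\mathcal R}\,\Theta\,(U_{\mathcal R}-t^{v(l)-k}e_l\mathbf 1^\top)^\top.
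\]
The reversal turns $Y^\top$ into $X$, so it suffices to estimate $X$. Write
\[
X=(I-V)\sum_{\mathcal R}U_{\mathcal R}\Theta U_{\mathcal R}^\top,\qquad V=\sum_{\mathcal R}t^{v(r)-k}e_r\mathbf 1^\top U_{\mathcal R}^\top.
\]
An index $i$ is the right neighbor of exactly one run of each order below $v(i)$, and the rows of $V$ have disjoint supports. Hence,
\begin{equation}\label{eq:V}
\|V\|^2\le(B-1)t^2/(1-t^2).
\end{equation}

\emph{Proof of (I).} Take $B=2$ and $t=\eta/3$. Then $\Theta=1$ and $\|V\|\le\eta/2$, so $\|X^{-1}-I\|\le\eta$. Thus, $D=T^2=X^{-1}A_0Y^{-1}$ has noise level $\eta$. Use \eqref{eq:chain} with the largest $L$ such that $t^{-2L}\le\kappa$. If no such $L\ge1$ exists, the bound is trivial.

\emph{Proof of (II).} Take $t^2=1/(9B)$. The diagonal entries of $\Theta$ are $1$, and its other entries are nonpositive. Its row sums $\varrho_i$, and also its column sums $\varsigma_i$, are the numbers
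\[
\binom{2j}j4^{-j}\in\Big[\frac1{2\sqrt{j+1}},\frac1{\sqrt{j+1}}\Big],\qquad0\le j\le B-2.
\]
In particular, $\|\Theta\|\le2$, $\varrho_i\ge1/(2\sqrt B)$, and $\sum_i\varsigma_i\le2\sqrt B$. Using $2y_iy_j\le y_i^2+y_j^2$ and then Cauchy--Schwarz,
\[
y^\top\Theta y\ge\frac12\sum_i(\varrho_i+\varsigma_i)y_i^2\ge\frac{\|y\|^2+(\mathbf 1^\top\Theta y)^2}{4\sqrt B}.
\]
With $x_{\mathcal R}=U_{\mathcal R}^\top x$, completing the square gives
\begin{align*}
x^\top Xx&=\sum_{\mathcal R}\big(x_{\mathcal R}^\top\Theta x_{\mathcal R}-t^{v(r)-k}x_r\mathbf 1^\top\Theta x_{\mathcal R}\big)
\ge\sum_{\mathcal R}\Big(\frac{\|x_{\mathcal R}\|^2}{4\sqrt B}-\sqrt B\,t^{2(v(r)-k)}x_r^2\Big)\\
&\ge\Big(\frac1{4\sqrt B}-\frac{\sqrt B}{9B-1}\Big)\|x\|^2\ge\mu\|x\|^2,\qquad\mu:=\frac1{8\sqrt B}.
\end{align*}
By \eqref{eq:V}, $\|X\|\le3$. Therefore,
\[
\|\mu x-Xx\|^2\le\|Xx\|^2-\mu^2\|x\|^2\le(1-\mu^2/9)\|Xx\|^2,
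\]
that is, $\|\mu X^{-1}-I\|^2\le1-1/(576B)\le\eta^2$. Thus, $D=\mu^2T^2=(\mu X^{-1})A_0(\mu Y^{-1})$ has noise level $\eta$. We conclude as in (I).

\emph{Proof of (III).} For $\kappa\ge18$, use the instance of (II) with $L=1$ and $B=\lfloor\kappa/9\rfloor$ in \eqref{eq:chain}. For smaller $\kappa$, the bound is trivial.
\end{proof}

\begin{corollary}[Sharp threshold]
We have $0<\alpha(\eta)<1$ for $0<\eta<1$, and $\alpha(\eta)=1$ for $\eta\ge1$. Moreover, $\alpha(\eta)\to0$ as $\eta\to0$, and $1-\alpha(\eta)=O(1/\log\frac1{1-\eta})$ as $\eta\uparrow1$.
\end{corollary}
\begin{proof}
Combine Corollary~\ref{cor:mult}, Proposition~\ref{prop:small}, and Theorem~\ref{thm:lower} with the bound $q(\eta,\kappa)=O(\kappa)$. For the last claim, take $B=\lfloor1/(576(1-\eta^2))\rfloor$ in (II).
\end{proof}

\end{document}
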